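# Minimax-Optimal Interpolation with a Fixed Multi-Kernel Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether minimum-norm interpolation of noisy data can be statistically optimal in fixed dimension when the norm is chosen once and for all. We show that it can. The norm is the total variation of a decomposition of the function over all the dilations of one kernel, and it has no tuning parameter. On the torus, for a smooth kernel, its interpolants attain the minimax rate $M^{-2s/(2s+d)}$ for every smoothness $s>0$, without logarithmic loss and without knowledge of $s$ or of the noise level. We also prove that interpolation with a fixed continuous reproducing kernel never converges at a polynomial rate. A non-Hilbertian norm is therefore necessary.

## 1 Introduction

In supervised learning, one estimates a function $f^\star$ of $d$ variables from samples $y_m=f^\star(x_m)+\epsilon_m$, $m=1,\dots,M$. The success of models trained to zero error has drawn attention to the rule

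$$\min_{f\in\mathcal B}\|f\|_{\mathcal B}\quad\text{s.t.}\quad f(x_m)=y_m,\quad m=1,\dots,M,\tag{1}$$

where $\mathcal B$ is a Banach space of continuous functions. The solution reproduces the noise exactly. If it nevertheless converges to $f^\star$, the overfitting is called benign [4]. The benchmark is the minimax squared error $M^{-2s/(2s+d)}$ for functions of smoothness $s$ [18].

### 1.1 Interpolation in an RKHS

When $d$ is fixed and $\mathcal B$ is a classical reproducing-kernel Hilbert space (RKHS), the known results are negative. Rakhlin and Zhai [16] proved that the Laplace kernel is inconsistent in odd dimensions, whatever its width. Inconsistency was then established for Sobolev spaces [8, 11], including non-Hilbertian ones [12], and for a class of periodic kernels on grids [5]. Li, Zhang, and Lin [14] excluded polynomial rates for a class of kernels with polynomially decaying eigenvalues.

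### 1.2 Toward Optimal Interpolants

Optimal interpolating estimators do exist. Building on the singular-kernel smoother of [10], Belkin, Rakhlin, and Tsybakov [6] obtained the minimax rate with a bandwidth tuned to $M$ and $s$. Chhor, Sigalla, and Tsybakov [9] achieved adaptation to $s$ by aggregation. These estimators are not of the form (1).

The closest result is due to Haas, Holzmüller, von Luxburg, and Steinwart [11]. They add a narrow spike to a smooth kernel and obtain rate-optimal minimum-norm interpolants. The height and width of the spike act as regularization parameters and are prescribed as functions of $M$, so the norm changes with the sample size.

These works leave the following problem open. *Is there a single norm, independent of the sample size and of the distribution of the data, for which (1) attains the minimax rate?* To our knowledge, no fixed norm was known to give even a polynomial rate over a smoothness class.

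### 1.3 Multi-Kernel Norms

Aziznejad and Unser [2] write the unknown as $f=\sum_n f_n$, with one component per kernel, and penalize the total variation of the vector measure $(\mathrm L_n\{f_n\})_n$. They show that at most $M$ kernels need be active, however many are offered. In their experiment, narrow and wide kernels share the work of fitting the target.

Like them, we use one component per kernel. We offer every width, down to zero, so that the narrow kernels can absorb the noise. We keep the total variation across kernels and measure each component in $L_2$.

The resulting problem is equivalent to learning a kernel in a convex hull, as studied in [1, 3, 15]. Its variational theory (Theorem 1 (ii)–(iv)) is therefore known in substance. The statistical analyses of such schemes, for instance [13, 19], use a positive regularization parameter and do not apply to (1).

### 1.4 Our Contribution

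We answer the question positively. Theorem 2 shows that, for the multi-kernel norm, every solution of (1) satisfies

$$\|f-f^\star\|_{2}^2\le C\,M^{-2s/(2s+d)}$$

with high probability and in expectation. For a smooth compactly supported kernel, solutions exist and the same norm works for all $s>0$. Theorem 3 shows that no fixed continuous reproducing kernel achieves even the rate $(\log M)^{-1-c}$ with $c>0$. It requires no spectral assumption.

### 1.5 Roadmap

Section 2 fixes the notation and the data model. Section 3 defines the norm and describes its interpolants. The main theorem is proved in Section 4. Section 5 treats Hilbert norms and gives an illustration.

## 2 Preliminaries

### 2.1 Function Spaces

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and denote Fourier coefficients by $\widehat h[\omega]$, $\omega\in\mathbb Z^d$. The Euclidean norm and the distance to the origin of $\mathbb T^d$ are both written $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

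Put $N_j=2^{jd}$, and let $\mathcal Q_j$ be the set of the $N_j$ dyadic cubes of side $2^{-j}$. The projection $\Delta_0$ retains the frequencies $|\omega|\le1$. For $j\ge1$, the projection $\Delta_j$ retains $2^{j-1}<|\omega|\le2^j$. The Plancherel–Pólya inequality states that

$$\sum_{Q\in\mathcal Q_j}\sup_Q|h|^2\le C_d\,N_j\|h\|_2^2\qquad\text{if }\widehat h[\omega]=0\text{ for }|\omega|>2^j.\tag{2}$$

For a fixed $r>d/2$, we use the scaled Sobolev norms

$$\|h\|_{(j)}^2=\sum_\omega(1+2^{-j}|\omega|)^{2r}\,|\widehat h[\omega]|^2 .$$

Since $\|\Delta_lh\|_2\lesssim2^{-r(l-j)_+}\|h\|_{(j)}$, we have

$$\sum_{l\ge0}\sqrt{N_l}\,\|\Delta_lh\|_2\lesssim\sqrt{N_j}\,\|h\|_{(j)},\qquad\sum_{Q\in\mathcal Q_j}\sup_Q|h|^2\lesssim N_j\|h\|_{(j)}^2.\tag{3}$$

The second bound follows by applying (2) to $\sum_{l\le j}\Delta_lh$ at level $j$, and to each $\Delta_lh$, $l>j$, at level $l$.

The targets belong to the class

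$$\mathcal F_s(R)=\{f:\ \|f\|_\infty\le R,\ \ \|\Delta_jf\|_2\le R\,2^{-js}\text{ for all }j\ge0\}.$$

It contains a Hölder ball of order $s$. Under Gaussian noise, its minimax risk is therefore at least of order $M^{-2s/(2s+d)}$ [18].

### 2.2 Data Model

The points $x_m$ are i.i.d., with a density that is bounded above and away from zero. Given these points, the $\epsilon_m$ are independent and centered, with $\operatorname{Var}\epsilon_m\ge v>0$ and $\mathbb E\exp(\epsilon_m^2/K^2)\le2$. Their variances may differ. For a function $h$, we write $\mathbf h=(h(x_m))_{m=1}^M$.

The constants $C,c$ and those implied by $\lesssim$ depend only on $d,s,R,v,K$, the density bounds, and the kernel profile defined below. The same is true of the terms $o(1)$, which refer to $M\to\infty$.

We use the Hanson–Wright inequality [17]. Let $B$ be a symmetric matrix that depends only on the points, and let $t>0$. With conditional probability at least $1-2e^{-t}$,

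$$\Big|\epsilon^TB\epsilon-\sum_mB_{mm}\operatorname{Var}\epsilon_m\Big|\lesssim\|B\|_F\sqrt t+\|B\|\,t.\tag{4}$$

If $B$ is positive semidefinite, this gives $\epsilon^TB\epsilon\lesssim\operatorname{tr}B+\|B\|t$.

## 3 The Multi-Kernel Native Space

**Definition 1.** An even continuous function $\varphi:\mathbb R^d\to[0,\infty)$ with $\varphi(0)=1$ is an *admissible profile of order* $\kappa>d$ if

1. it is smooth away from the origin and, for every $l\ge0$, the function $(x\cdot\nabla)^l\varphi$ is bounded and decays faster than any power;
2. its Fourier transform satisfies $0<\widehat\varphi(\xi)\le C(1+|\xi|)^{-\kappa}$.

The Gaussian is admissible of every order. So is the compactly supported profile $e^{-|x|^2}(b*b)(x)/(b*b)(0)$, where $b\in C_c^\infty$ is even, nonnegative, and nonzero. The normalized Bessel potential of order $\kappa>d$ is admissible of order $\kappa$. This includes the Laplace kernel, for which $\kappa=d+1$.

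For $\sigma\in(0,1]$, define

$$k_\sigma(x)=\frac1{c_\sigma}\sum_{n\in\mathbb Z^d}\varphi\Big(\frac{x+n}\sigma\Big),\qquad c_\sigma=\sum_{n\in\mathbb Z^d}\varphi(n/\sigma)\in[1,C].$$

Then $k_\sigma(0)=1$ and $\widehat k_\sigma[\omega]=\sigma^d\widehat\varphi(\sigma\omega)/c_\sigma$. Moreover,

$$0\le k_\sigma(x)\le C_l(1+|x|/\sigma)^{-l}\ \text{ for every }l,\qquad k_\sigma(x)\ge c\ \text{ for }|x|\le c\sigma.\tag{5}$$

Let $\mathrm L_\sigma$ be the shift-invariant operator with frequency response $\widehat k_\sigma^{-1/2}$. The RKHS norm of $k_\sigma$ is $\|\mathrm L_\sigma\{f\}\|_2$.

**Definition 2.** The *multi-kernel native space* $\mathcal B$ consists of the functions for which

$$\|f\|_{\mathcal B}=\inf\Big\{\sum_{n\ge1}\|\mathrm L_{\sigma_n}\{f_n\}\|_2:\ f=\sum_{n\ge1}f_n,\ \ \sigma_n\in(0,1]\Big\}<\infty .$$

For distinct widths, the sum is the total variation of the $L_2$-valued measure $\sum_n\mathrm L_{\sigma_n}\{f_n\}\,\delta_{\sigma_n}$. All widths have the same weight.

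To compactify the set of widths, we add the pointwise limit $k_0=\mathbb 1_{\{0\}}$. Let $\Theta$ be the set of probability measures on $[0,1]$. Given distinct points $x_m$, let $G_\sigma=[k_\sigma(x_m-x_{m'})]$. This matrix is positive definite and continuous in $\sigma\in[0,1]$, with $G_0=I$. For $\theta\in\Theta$, put

$$k_\theta=\int k_\sigma\,d\theta,\qquad G_\theta=\int G_\sigma\,d\theta,\qquad\alpha=G_\theta^{-1}y,\qquad f_\theta=\sum_m\alpha_mk_\theta(\cdot-x_m).$$

The function $\theta\mapsto y^TG_\theta^{-1}y$ is convex and weak\*-continuous. We call its minimizers *optimal* and denote its minimum by $q^2$. The choice $\theta=\delta_0$ shows that $q\le|y|$.

Theorem 1 is proved in Appendix A.

**Theorem 1.**

(i) $\mathcal B$ is a Banach space of continuous functions, with $\|f\|_\infty\le\|f\|_{\mathcal B}$ and $\|f\|_{\mathcal B}\asymp\sum_j\sqrt{N_j}\|\Delta_jf\|_2$. As a set, it is the Besov space $B^{d/2}_{2,1}(\mathbb T^d)$.

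(ii) The infimum in (1) equals $q$. Every minimizing sequence has a subsequence that converges in $L_2$ to $f_\theta$ for an optimal $\theta$. In particular, every solution of (1) agrees almost everywhere with such an $f_\theta$.

(iii) If $\theta$ is optimal, then

$$\alpha^TG_\sigma\alpha\le q^2\ \text{ for all }\sigma\in[0,1],\quad\text{with equality for }\theta\text{-almost all }\sigma.\tag{6}$$

(iv) Some optimal $\theta$ is supported on at most $M$ widths. If $\varphi$ has compact support, these widths can be taken positive, and $f_\theta$ then solves (1).

We next relate the learned measure to the frequency content of the interpolant. For $i\ge0$, let $I_i=(2^{-i-1},2^{-i}]$ and $\theta_i=\theta(I_i)$. For an optimal $\theta$, put

$$\mu=\sum_m\alpha_m\delta_{x_m},\qquad f_i=\int_{I_i}k_\sigma*\mu\;d\theta(\sigma),\qquad a_i=\frac{q\,\theta_i}{\sqrt{N_i}} .$$

Then $f_\theta=\sum_if_i$ away from the data points.

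**Lemma 1.** There is a constant $J_0$ such that, for every optimal $\theta$ and all $i,l\ge0$,

$$\|\Delta_lf_i\|_2\lesssim a_i\,2^{(l-i)d/2}\,2^{-\kappa(l-i)_+},\qquad a_i\lesssim\sum_{|l-i|\le J_0}\|\Delta_lf_\theta\|_2.\tag{7}$$

*Proof.* We may assume $q>0$. We have $\alpha^TG_\sigma\alpha=\sum_\omega\widehat k_\sigma[\omega]|\widehat\mu[\omega]|^2$. Taking $\sigma=2^{-l}$ in (6) gives $\|\Delta_l\mu\|_2\lesssim q\sqrt{N_l}$. For $\sigma\in I_i$, the coefficients $\widehat k_\sigma$ are $\lesssim N_i^{-1}2^{-\kappa(l-i)_+}$ on the frequencies of $\Delta_l$. This proves the first bound.

The equality in (6) gives $\theta_iq^2=\sum_l\langle\Delta_lf_i,\Delta_l\mu\rangle$. Dividing by $q\sqrt{N_i}$, we get

$$a_i\le C\sum_l2^{(l-i)d/2}\|\Delta_lf_i\|_2 .$$

By the first bound, the terms with $|l-i|>J_0$ contribute at most $Ca_i(2^{-J_0d}+2^{-J_0(\kappa-d)})$. This is at most $a_i/2$ when $J_0$ is large. In the other terms we use $|\widehat f_i|\le|\widehat f_\theta|$, which holds because every $\widehat k_\sigma$ is positive. ∎

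## 4 Optimality of Multi-Kernel Interpolation

**Theorem 2 (Minimax rate with a fixed norm).** Let $\varphi$ be admissible of order $\kappa$, let $0<s<\kappa-d/2$, and let $f^\star\in\mathcal F_s(R)$. With probability at least $1-CM^{-4}$, every optimal $\theta$ satisfies

$$\|f_\theta-f^\star\|_2^2\le C\,M^{-2s/(2s+d)}.\tag{8}$$

Hence (8) holds for every solution of (1), and for every $L_2$-limit point of a minimizing sequence. It also holds in expectation, for any measurable choice of an optimal $\theta$.

We first introduce the objects used in the proof. Fix $r\in(d/2,\kappa-d/2)$. Define $N_*$ and $\delta>0$ by

$$N_*=M^{d/(2s+d)}=M^{1-8\delta},$$

and let

$$\Lambda=\{j:N_*\le N_j\le M^{1-3\delta}\}=\{j_0,\dots,j_1\}.$$

We may assume that $M$ is large.

Let $p_j$ have Fourier coefficients $\chi(2^{-j}\omega)\widehat{f^\star}[\omega]$. Here $\chi$ is smooth, even, and $[0,1]$-valued, equals $1$ for $|\xi|\le1/2$, and vanishes for $|\xi|\ge1$. Then $\|p_j\|_\infty\lesssim1$ and, for $j\in\Lambda$,

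$$M\|f^\star-p_j\|_2^2\lesssim M2^{-2js}\le N_j .$$

We write $\zeta_j$ for the vector of samples of $f^\star-p_j$.

The matrix $A_\theta=G_\theta-I$ has zero diagonal for every $\theta\in\Theta$. To exploit this, we use the function

$$\psi(a)=1-a+\frac{a^2}{1+a_+},\qquad a>-1 .$$

It equals $1/(1+a)$ for $a\ge0$ and $1-a+a^2$ for $a\le0$. It is $3$-Lipschitz, and

$$0<\psi(a)\le\min\Big(3,\frac1{1+a}\Big),\qquad\frac{|a|}{1+a_+}\le|\psi(a)-1|\le\frac{2|a|}{1+a_+}.\tag{9}$$

Put $\Psi_\theta=\psi(A_\theta)$. Since $\operatorname{tr}A_\theta=0$,

$$D(\theta):=\operatorname{tr}(\Psi_\theta-I)=\sum_{a}\frac{a^2}{1+a_+}\ge0,\tag{10}$$

where the sum runs over the eigenvalues of $A_\theta$. Thus $D(\theta)$ is a lower bound on the expected extra cost of interpolating unit-variance noise with $k_\theta$ instead of $k_0$. Finally, we measure the weight of the narrow kernels by

$$T_j(\theta)^2=M^2\sum_{i>j}\frac{\theta_i^2}{N_i}.$$

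The next two lemmas are proved in Appendices B and C. Both hold uniformly over $\theta\in\Theta$ and over $h$, so they apply to data-dependent choices.

**Lemma 2 (Design).** With probability at least $1-CM^{-4}$, the points are $M^{-6/d}$-separated and the following statements hold.

(i) For $j\in\Lambda$ and every continuous $h$,

$$|\zeta_j|^2\lesssim N_j,\qquad|\mathbf h|^2\lesssim M\|h\|_{(j)}^2,\qquad M\|h\|_2^2\lesssim|\mathbf h|^2+o(1)\,M\|h\|_{(j)}^2 .$$

(ii) For $-1\le j\le j_1$ and $\theta\in\Theta$,

$$T_j(\theta)^2\lesssim N_*+D(\theta)+D(\theta)^2/N_j .$$

(iii) If $j\in\Lambda$ and $\theta\in\Theta$ is supported in $[0,2^{-j-1}]$, then

$$\|A_\theta\|\lesssim1+\frac{T_j(\theta)}{\sqrt{N_j}},\qquad|A_\theta\mathbf h|\lesssim\Big(\frac{T_j(\theta)}{\sqrt{N_j}}+o(1)\Big)\sqrt M\,\|h\|_{(j)} .$$

**Lemma 3 (Noise).** Fix points as in Lemma 2. With conditional probability at least $1-Ce^{-N_*}$, we have $|\epsilon|^2\lesssim M$ and, for all $\theta\in\Theta$, $j\in\Lambda$, and continuous $h$,

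$$\epsilon^T(\Psi_\theta-I)\epsilon\ge\tfrac v2D(\theta)-CN_*,\qquad|(\Psi_\theta-I)\epsilon|^2\lesssim D(\theta)+N_*,\tag{11}$$

$$|\langle\Psi_\theta\epsilon,\mathbf h\rangle|\lesssim\sqrt{MN_j}\,\|h\|_{(j)}.\tag{12}$$

*Proof of Theorem 2.* We work on the event where both lemmas hold. There, $q\le|y|\lesssim\sqrt M$. Fix an optimal $\theta$, and put

$$e=\|f_\theta-f^\star\|_2,\qquad E=Me^2,\qquad T_j=T_j(\theta).$$

We must prove $E\lesssim N_*$. The proof has five parts. We split the interpolant at a given width, show that the error and the narrow kernels control each other, and iterate.

**Part 1: Splitting at a Given Width.** For $j\ge-1$, let $g_j=\sum_{i\le j}f_i$ be the wide part of $f_\theta$, with $g_{-1}=0$. The first bound in (7) and Young's inequality for sequences give

$$M\|f_\theta-g_j\|_2^2\lesssim M\sum_{i>j}a_i^2\lesssim T_j^2.\tag{13}$$

The second bound in (7) gives $a_i\lesssim e+2^{-is}$. We claim that

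$$\sqrt M\,\|p_j-g_j\|_{(j)}\lesssim\sqrt E+\sqrt{N_j},\qquad j\in\Lambda.\tag{14}$$

On the frequencies $|\omega|\le2^j$, write

$$p_j-g_j=(p_j-f^\star)+(f^\star-f_\theta)+\sum_{i>j}f_i .$$

By (7), these frequencies contribute at most a constant times

$$2^{-js}+e+\sum_{i>j}a_i2^{-(i-j)d/2}\lesssim e+2^{-js}$$

to $\|p_j-g_j\|_{(j)}$. On the other frequencies $\widehat p_j$ vanishes, and the contribution is at most a constant times

$$\sum_{l>j}\sum_{i\le j}2^{(l-j)r}a_i2^{-(l-i)(\kappa-d/2)}\lesssim\sum_{i\le j}a_i2^{-(j-i)(\kappa-d/2)}\lesssim e+2^{-js}.$$

Here we used $r,s<\kappa-d/2$. This proves (14).

We now turn to the narrow part. Let $w=\theta([0,2^{-j-1}])$. Let $\theta'\in\Theta$ be the restriction of $\theta$ to this interval divided by $w$, with $\theta'=\delta_0$ if $w=0$. Put

$$A=A_{\theta'},\quad\Psi=\Psi_{\theta'},\quad D=D(\theta'),\quad\beta=w\alpha,\quad q'=wq,\quad u=y-\mathbf g_j .$$

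The interpolation conditions read $u=(I+A)\beta$. From (6),

$$\langle\beta,u\rangle=q'^2,\qquad|\beta|\le q',\qquad|\langle\beta,\mathbf h\rangle|\le q'\|h\|_{\mathcal B}\quad(h\in\mathcal B).\tag{15}$$

The last bound follows from $|\langle\alpha,\mathbf h\rangle|\le(\alpha^TG_\sigma\alpha)^{1/2}\|\mathrm L_\sigma\{h\}\|_2$, applied to each component of $h$. By (9),

$$u^T\Psi u\le u^T(I+A)^{-1}u=q'^2.\tag{16}$$

**Part 2: The Error Controls the Narrow Kernels.** Take any $l\in\Lambda$, and put $h=p_l-g_j$ and $H=\sqrt M\|h\|_{(l)}$. We show that

$$D\lesssim N_l+\sqrt{N_l}\,H.\tag{17}$$

Write $u=\epsilon'+\mathbf h$, where $\epsilon'=\epsilon+\zeta_l$. Theorem 1 (i) and (3) give $\sqrt M\|h\|_{\mathcal B}\lesssim\sqrt{N_l}H$. By (15), we have $q'\le|\epsilon'|+\|h\|_{\mathcal B}$. Since $q'+|\epsilon'|\lesssim\sqrt M$, it follows that

$$q'^2\le|\epsilon'|^2+C\sqrt{N_l}\,H .$$

In the other direction, we use (16), the positivity of $\Psi$, (12), and Lemma 2 (i):

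$$q'^2\ge\epsilon'^T\Psi\epsilon'+2\langle\Psi\epsilon',\mathbf h\rangle\ge\epsilon'^T\Psi\epsilon'-C\sqrt{N_l}\,H .$$

Finally, (11) gives

$$\epsilon'^T(\Psi-I)\epsilon'\ge\tfrac v2D-CN_*-C\sqrt{(D+N_*)N_l}-CN_l\ge\tfrac v4D-C'N_l .$$

These three inequalities imply (17).

**Part 3: A First Bound.** Apply (17) with $j=-1$ and $l=j_0$. Then $\theta'=\theta$ and $h=p_{j_0}$, so $H\lesssim\sqrt M$. We obtain $D(\theta)\lesssim\sqrt{MN_*}=M^{1-4\delta}$. By Lemma 2 (ii),

$$T_j^2\lesssim M^{1-4\delta}+M^{2-8\delta}/N_j,\qquad-1\le j\le j_1.\tag{18}$$

For $0\le i\le j_1$, this gives $\theta_i\le T_{i-1}\sqrt{N_i}/M\lesssim M^{-3\delta}$. There are $O(\log M)$ such indices. Hence $w=1-o(1)$ for every splitting level $j\le j_1$, and

$$T_{j'}\le T_{j'}(\theta')\le2T_{j'}\qquad\text{for all }j'\ge j.\tag{19}$$

**Part 4: The Narrow Kernels Control the Error.** We show that there are constants $\eta\in(0,1]$ and $C_1\ge1$ such that, for $j\in\Lambda$,

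$$T_j^2\le\eta N_j\quad\Longrightarrow\quad E\le C_1N_j.\tag{20}$$

Assume that $T_j^2\le\eta N_j$ and $E\ge N_j$. Split at level $j$, and take $l=j$ in Part 2. By (14) and (17),

$$H\lesssim\sqrt E,\qquad D\lesssim\sqrt{N_jE}.$$

Lemma 2 (iii) and (19) give

$$\|A\|\lesssim1,\qquad|A\mathbf h|\lesssim(\sqrt\eta+o(1))\sqrt E,$$

with constants independent of $\eta$. By (9) and (11),

$$|A\epsilon|\le(1+\|A\|)\,|(\Psi-I)\epsilon|\lesssim(N_jE)^{1/4}.$$

Put $z=A\beta$ and $\xi=\zeta_j+\mathbf h$. Then $u=\beta+z=\epsilon+\xi$ and $|\xi|\lesssim\sqrt E$. By (15), we have $\langle\beta,z\rangle=q'^2-|\beta|^2\ge0$. Together with (16) and (11), this yields

$$\begin{aligned}|z|^2&\le\langle u,z\rangle=|u|^2-q'^2\le u^T(I-\Psi)u\\&\le CN_*+2\,|(\Psi-I)\epsilon|\,|\xi|+|\xi|^2\lesssim E.\end{aligned}$$

Since $\mathbf h=\beta+A\beta-\epsilon'$ and $\beta=\epsilon+\xi-z$, we have

$$|\mathbf h|^2=\langle\mathbf h,\beta\rangle-\langle\mathbf h,\epsilon'\rangle+\langle\mathbf h,A\epsilon\rangle+\langle A\mathbf h,\xi-z\rangle .$$

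The first term is $O(\sqrt{N_jE})$ by (15). So is the second, by Lemma 2 (i) and by (12) for the measure $\delta_0$. The other two terms are controlled by the bounds above. Therefore

$$|\mathbf h|^2\lesssim N_j^{1/4}E^{3/4}+(\sqrt\eta+o(1))E .$$

Now write $f^\star-f_\theta=(f^\star-p_j)+h-(f_\theta-g_j)$. Lemma 2 (i) and (13) give

$$\begin{aligned}E&\lesssim N_j+|\mathbf h|^2+o(1)H^2+T_j^2\\&\lesssim N_j^{1/4}E^{3/4}+(\sqrt\eta+o(1))E.\end{aligned}$$

For a small fixed $\eta$ and large $M$, the last term is absorbed on the left. This proves (20).

**Part 5: Descent through the Scales.** Since $N_{j_1}\asymp M^{1-3\delta}$, the bound (18) gives $T_{j_1}^2\le\eta N_{j_1}$ for large $M$.

Let $J\ge1$ be an integer to be fixed. Suppose that $T_j^2\le\eta N_j$ for some $j$ with $j_0+J\le j\le j_1$. Then $E\le C_1N_j$ by (20). Split at level $l=j-J$, and apply (14) and (17) at that level. We get

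$$D\lesssim\sqrt{N_lN_j}=2^{-Jd/2}N_j .$$

Also, $N_*\le N_l=2^{-Jd}N_j$. By (19) and Lemma 2 (ii),

$$T_{j-1}^2\le T_{j-1}(\theta')^2\le C\,2^{-Jd/2}N_{j-1},$$

where $C$ does not depend on $J$. Fix $J$ so that $C2^{-Jd/2}\le\eta$. The hypothesis of (20) then passes from $j$ to $j-1$. By induction it holds at $j=j_0+J$, so that $E\le C_1N_{j_0+J}\lesssim N_*$. This is (8).

For the expectation, note that $\|f_\theta\|_\infty\le q\le|y|$ always holds and that $\mathbb E|y|^4\lesssim M^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(M\cdot M^{-2})$, which is smaller than the bound in (8). ∎

Theorems 1 and 2 have the following consequences.

- With the compactly supported profile of Section 3, problem (1) has a smooth solution that uses at most $M$ widths. All its solutions are minimax optimal for every $s>0$. This settles the question of Section 1.2.
- The Gaussian gives the optimal rate for all $s>0$, and the Laplace kernel gives it for $s<1+d/2$. For these profiles the infimum in (1) need not be attained. By Theorem 1 (ii), every interpolant whose norm is close enough to the infimum satisfies (8) with $2C$ in place of $C$.
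- By Part 3, the learned kernel puts mass $1-o(1)$ on widths that tend to zero polynomially. The spike that is prescribed in [11] is here selected by the minimization.

## 5 Discussion and Illustration

### 5.1 Hilbert Norms Cannot Give Polynomial Rates

For linear regression with independent features and a fixed covariance, benign overfitting requires barely summable eigenvalues [4]. The next theorem gives a related obstruction for every continuous kernel.

**Theorem 3.** Let $k$ be a continuous, strictly positive-definite kernel on $\mathbb T^d$, not necessarily shift-invariant. Let $f_M$ be the minimum-norm interpolant in its RKHS, and put

$$\mathcal R_M=\mathbb E\big[\|f_M-f^\star\|_2^2\,\big|\,x_1,\dots,x_M\big].$$

Then, for every $f^\star\in L_2$,

$$\sum_{M\ge1}\mathbb E\min\Big(1,\frac{\mathcal R_M}M\Big)=\infty .$$

In particular, a bound $\mathcal R_M\le C(\log M)^{-1-c}$ with $c>0$ can hold neither in expectation nor outside events of summable probability.

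*Proof.* Write $f_M=\sum_my_m\ell_{M,m}$ in terms of the Lagrange functions. Let $P$ be the law of the points, and put $V_M=\sum_m\int\ell_{M,m}^2\,dP$. The variance part of the risk gives $V_M\lesssim\mathcal R_M$.

Let $x,x_1,x_2,\dots$ be i.i.d. with law $P$. Let $C_M$ be the reproducing kernel of the subspace of functions that vanish at $x_1,\dots,x_M$. One step of Gram–Schmidt orthogonalization gives

$$C_M(x,x)=C_{M-1}(x,x)\,(1-b_Mb_M'),$$

where

$$b_M=\frac{C_{M-1}(x,x_M)}{C_{M-1}(x_M,x_M)}=\ell_{M,M}(x),\qquad b_M'=\frac{C_{M-1}(x,x_M)}{C_{M-1}(x,x)} .$$

Almost surely, $0\le b_Mb_M'<1$ for all $M$. The points accumulate at $x$ and $k$ is continuous, so $C_M(x,x)\to0$. Hence $\sum_Mb_Mb_M'=\infty$ almost surely.

Exchanging $x$ and $x_M$ shows that $b_M$ and $b_M'$ have the same law. Moreover, $b_Mb_M'\le\min(1,b_M^2)+\min(1,b_M'^2)$. Given the unordered set $\{x_1,\dots,x_M\}$, the mean of $b_M^2$ is $V_M/M$. Jensen's inequality therefore gives

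$$\mathbb E[b_Mb_M']\le2\,\mathbb E\min(1,V_M/M).$$

Summing over $M$ completes the proof. ∎

### 5.2 A Two-Kernel Example

The absence of a tuning parameter can be seen with only two kernels, the constant $1$ and the spike $k_0$. The interpolation problem then reduces to

$$\min_{t\in\mathbb R}\ |t|+\Big(\sum_m(y_m-t)^2\Big)^{1/2}.$$

This is a square-root LASSO [7] with penalty level one. With $\bar y$ the sample mean, its solution is

$$t=\operatorname{sign}(\bar y)\,(|\bar y|-\mathrm{se})_+,\qquad\mathrm{se}^2=\frac{\sum_m(y_m-\bar y)^2}{M(M-1)} .$$

The mean is thus thresholded at exactly one estimated standard error, because the two kernels have the same value at the origin. The usual oracle inequalities require a threshold that exceeds the noise level by a fixed factor. In Theorem 2, the trace identity (10) replaces that margin.

### 5.3 Scope

The proof uses the exact normalization $k_\sigma(0)=1$ and the $L_2$ norm within each component. We make no claim for other equivalent norms on $B^{d/2}_{2,1}$. The torus enters through Lemma 1. A Lipschitz function on the unit cube that is not periodic belongs to $\mathcal F_{1/2}(R)$ for some $R$. Theorem 2 gives it the rate $M^{-1/(d+1)}$, which is polynomial but slower than the Lipschitz minimax rate.

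## 6 Conclusion

We have shown that one fixed norm makes minimum-norm interpolation adaptively minimax optimal in fixed dimension. The norm is obtained by taking the total variation over all the widths of a single kernel. We have also shown that no fixed continuous reproducing kernel gives a polynomial rate. Optimal rates on domains with a boundary, and the behavior of finitely smooth profiles for $s\ge\kappa-d/2$, remain to be determined.

## Appendix A: Proof of Theorem 1

(i) Since $k_\sigma(0)=1$, we have $\|f\|_\infty\le\|\mathrm L_\sigma\{f\}\|_2$. Thus $\mathcal B$ is a quotient of an $\ell_1$-sum of Hilbert spaces by a closed subspace, and it embeds contractively in $C(\mathbb T^d)$.

For $\sigma=2^{-j}$, we have $\|\mathrm L_\sigma\{\Delta_jf\}\|_2\lesssim\sqrt{N_j}\|\Delta_jf\|_2$. This bounds $\|f\|_{\mathcal B}$ by the Besov norm. Conversely, for any $\sigma\in(0,1]$,

$$\sqrt{N_j}\|\Delta_jf\|_2\lesssim(2^j\sigma)^{d/2}(1+2^j\sigma)^{-\kappa/2}\,\|\mathrm L_\sigma\{f\}\|_2 .$$

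Since $\kappa>d$, the sum of these factors over $j$ is bounded uniformly in $\sigma$.

(ii) We assume from now on that $y\ne0$, since the case $y=0$ is trivial. Let $\theta=\sum_nt_n\delta_{\sigma_n}$ be finitely supported in $(0,1]$. Then

$$\|f_\theta\|_{\mathcal B}\le\sum_nt_n(\alpha^TG_{\sigma_n}\alpha)^{1/2}\le(y^TG_\theta^{-1}y)^{1/2}.\tag{21}$$

Such measures are dense in $\Theta$, so the infimum in (1) is at most $q$.

Conversely, let $f=\sum_nf_n$ interpolate the data, with nonzero components. Put

$$\lambda=\sum_n\|\mathrm L_{\sigma_n}\{f_n\}\|_2,\qquad t_n=\|\mathrm L_{\sigma_n}\{f_n\}\|_2/\lambda,\qquad\theta=\sum_nt_n\delta_{\sigma_n}.$$

The Cauchy–Schwarz inequality at each frequency gives

$$\sum_\omega\frac{|\widehat f[\omega]|^2}{\widehat k_\theta[\omega]}\le\sum_n\frac{\|\mathrm L_{\sigma_n}\{f_n\}\|_2^2}{t_n}=\lambda^2 .$$

In the RKHS of $k_\theta$, the function $f_\theta$ is the orthogonal projection of $f$ onto the span of the $k_\theta(\cdot-x_m)$. Hence

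$$y^TG_\theta^{-1}y+\|f-f_\theta\|_\infty^2\le\lambda^2 .$$

This proves that the infimum equals $q$. Along a minimizing sequence, choose decompositions with $\lambda\to q$. Then $\|f-f_\theta\|_\infty\to0$, and a subsequence of the measures converges to an optimal one. The map $\theta\mapsto f_\theta$ is continuous into $L_2$ by bounded convergence, and the claim follows.

(iii) The derivative of $y^TG_\theta^{-1}y$ in the direction $\delta_\sigma-\theta$ is $q^2-\alpha^TG_\sigma\alpha$. It is nonnegative by optimality, and its integral against $\theta$ is zero.

(iv) Let $S$ be the compact set of widths for which equality holds in (6). The vector $y=\int G_\sigma\alpha\,d\theta$ lies in the convex hull of $\{G_\sigma\alpha:\sigma\in S\}$. This set is contained in the hyperplane $\langle\alpha,\cdot\rangle=q^2$. By Carathéodory's theorem, $y=G_{\tilde\theta}\alpha$ for some $\tilde\theta\in\Theta$ supported on at most $M$ widths. This measure is optimal because $y^TG_{\tilde\theta}^{-1}y=\langle y,\alpha\rangle=q^2$.

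If $\varphi$ has compact support, then $G_\sigma=I$ for all small $\sigma$. An atom at $0$ can therefore be moved to a positive width. By (21), the resulting function solves (1). ∎

## Appendix B: Proof of Lemma 2

**Counting the Points.** Put $\rho=M^{-(1+\delta)/d}$. Let $Z$ be the set of data points that have another data point within distance $\rho$. Fix $l$ with $N_l\asymp M^{1-\delta}$. With probability at least $1-CM^{-4}$, the following statements hold.

(a) The points are $M^{-6/d}$-separated, and every ball of radius $\rho$ contains $O(1)$ of them.

(b) Every ball of radius $t>0$ contains $\lesssim Mt^d+\log M$ points. Every cube of $\mathcal Q_l$ contains $\gtrsim M/N_l$ points.

(c) For $j\in\Lambda$, every cube of $\mathcal Q_j$ contains $\lesssim M^{1-\delta}/N_j$ points of $Z$.

(d) If $i\ge0$ and $M^2/N_i\ge N_*$, then $\gtrsim M^2/N_i$ pairs $m\ne m'$ satisfy $k_\sigma(x_m-x_{m'})\ge c$ for all $\sigma\in I_i$.

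For (a), separation fails with probability $O(M^2M^{-6})$. Some $L$ points lie in one ball of radius $\rho$ with probability at most $M^L(C\rho^d)^{L-1}$. This is $O(M^{-4})$ for a large fixed $L$.

Statement (b) follows from Chernoff's bound, applied to a grid of cubes of volume $\asymp(\log M)/M$ and to $\mathcal Q_l$.

For (c), call $x_m$ *late* if it lies within $\rho$ of some $x_{m'}$ with $m'<m$. Each point of $Z$ lies within $\rho$ of a late point. By (a), it suffices to count the late points in the tripled cube $3Q$, for $Q\in\mathcal Q_j$. As long as $5Q$ contains at most $CM/N_j$ earlier points, the conditional probability that $x_m$ is late and lies in $3Q$ is $\lesssim M\rho^d/N_j$. The count, stopped when that condition fails, is dominated by a binomial variable of mean $\asymp M^{1-\delta}/N_j\ge M^{2\delta}$. On the event (b) it is never stopped. Chernoff's bound and a union bound give (c).

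For (d), partition the torus into $n\asymp N_i$ congruent cubes. By (5), we can take them so small that any two points of one cube qualify. If $n\le M/2$, the Cauchy–Schwarz inequality gives at least $M^2/n-M\ge M^2/(2n)$ such pairs.

Suppose that $n>M/2$, and let $c_1$ be a small constant. While fewer than $c_1M$ cubes are occupied, the next point enters a new cube with probability at least $1/2$. The first half of the sample therefore occupies at least $c_1M$ cubes, except with probability $e^{-cM}$. Each remaining point falls in one of these cubes with probability $\gtrsim M/n$. Chernoff's bound gives $\gtrsim M^2/n$ pairs, except with probability $e^{-cN_*}$. Only $O(\log M)$ values of $i$ are involved.

**Proof of (i).** The functions $f^\star-p_j$ are uniformly bounded. By Bernstein's inequality, with probability at least $1-CM^{-4}$,

$$|\zeta_j|^2\lesssim M\|f^\star-p_j\|_2^2+\log M\lesssim N_j\qquad\text{for all }j\in\Lambda .$$

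The second bound follows from (b) and (3). For the third, (b) gives

$$M\|h\|_2^2\lesssim|\mathbf h|^2+M\,\Omega(h)^2,\qquad\Omega(h)^2=N_l^{-1}\sum_{Q\in\mathcal Q_l}(\operatorname{osc}_Qh)^2 .$$

For $i\le l$, applying (2) to $\nabla\Delta_ih$ gives $\Omega(\Delta_ih)\lesssim2^{i-l}\|\Delta_ih\|_2$. For $i>l$, applying (2) at level $i$ gives $\Omega(\Delta_ih)\lesssim2^{(i-l)d/2}\|\Delta_ih\|_2$. Summing and using $r>d/2\ge1/2$, we obtain $\Omega(h)\lesssim2^{-(l-j)/2}\|h\|_{(j)}$. This suffices, because $l-j_1\to\infty$.

**Proof of (iii).** For any $\theta\in\Theta$ and $-1\le j\le j_1$, put

$$T=T_j(\theta),\qquad A'=\int_{[0,2^{-j-1}]}(G_\sigma-I)\,d\theta=A_{\rm mid}+A_{\rm fine}.$$

Here $A_{\rm mid}$ collects the intervals $I_i$ with $i>j$ and $N_i\le M^{1+2\delta}$, and $A_{\rm fine}$ collects the smaller widths.

By (5) and (b), the row sums of $G_\sigma$ are $\lesssim M/N_i+\log M$ for $\sigma\in I_i$. Since $\theta_i\le T\sqrt{N_i}/M$ and $N_j\le M^{1-3\delta}$,

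$$\|A_{\rm mid}\|\lesssim\frac T{\sqrt{N_j}}+T\,M^{\delta-1/2}\log M\lesssim\frac T{\sqrt{N_j}} .$$

The widths in $A_{\rm fine}$ are at most $\rho M^{-\delta/d}$. By (5), its entries between points at distance greater than $\rho$ are $O(M^{-3})$. The other off-diagonal entries are at most $1$ and are indexed by $Z\times Z$. By (a), there are $O(1)$ of them in each row. Hence $\|A_{\rm fine}\|\lesssim1$, and

$$\|A'\|\lesssim1+T/\sqrt{N_j}.\tag{22}$$

For $j\in\Lambda$, statement (c) and (3) also give

$$|A_{\rm fine}\mathbf h|^2\lesssim\sum_{x\in Z}|h(x)|^2+M^{-4}|\mathbf h|^2\lesssim M^{1-\delta}\|h\|_{(j)}^2 .$$

Under the hypothesis of (iii) we have $A'=A_\theta$, so (iii) follows.

**Proof of (ii).** Every $G_\sigma-I$ has nonnegative entries. The square of an entry of $A'$ is therefore at least the sum of the squares of the contributions of the intervals $I_i$. The indices with $M^2/N_i<N_*$ contribute at most $N_*$ to $T^2$. By (d),

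$$T^2\lesssim\|A'\|_F^2+N_* .$$

Entrywise, $0\le A'\le A_\theta$, so $\|A'\|_F^2\le\operatorname{tr}(A_\theta A')$. Split $A_\theta$ according to whether its eigenvalues are at most $1$ or greater than $1$. By (10), the first part has squared Frobenius norm at most $2D(\theta)$. The second has trace norm at most $2D(\theta)$. Thus

$$\|A'\|_F^2\le\sqrt{2D(\theta)}\,\|A'\|_F+2D(\theta)\|A'\| .$$

With (22), this gives $T^2\lesssim N_*+D(\theta)+D(\theta)\,T/\sqrt{N_j}$, which implies (ii). ∎

## Appendix C: Proof of Lemma 3

**A Fixed Measure.** We apply (4) with $t=3N_*$. The choice $B=I$ gives $|\epsilon|^2\lesssim M$.

Fix $\theta$, and drop it from the notation. The matrix $\Psi-I+A$ is positive semidefinite and has the same diagonal as $\Psi-I$. Hence

$$\sum_m(\Psi-I)_{mm}\operatorname{Var}\epsilon_m\ge vD .$$

By (9), $\|\Psi-I\|\le2$ and $\|\Psi-I\|_F^2\le4D$. The choices $B=\Psi-I$ and $B=(\Psi-I)^2$ now give the two bounds in (11).

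For (12), let $S_j:h\mapsto\mathbf h$ be the sampling operator on the Hilbert space with norm $\|\cdot\|_{(j)}$, and put $\Gamma_j=S_jS_j^*$. Lemma 2 (i) gives $\|\Gamma_j\|\lesssim M$. Also,

$$\operatorname{tr}\Gamma_j=M\sum_\omega(1+2^{-j}|\omega|)^{-2r}\lesssim MN_j .$$

Since $\|\Psi\|\le3$, the choice $B=\Psi\Gamma_j\Psi$ gives

$$\sup_{\|h\|_{(j)}\le1}\langle\Psi\epsilon,\mathbf h\rangle^2=\epsilon^T\Psi\Gamma_j\Psi\epsilon\lesssim MN_j+MN_*\lesssim MN_j .$$

For one $\theta$ and all $j\in\Lambda$, these bounds fail with probability $\lesssim e^{-3N_*}\log M$.

**A Net of Measures.** Fix $0<b<d/(2s+d)$. By separation and (5), we have $G_\sigma=I+O(M^{-5})$ entrywise when $\sigma\le M^{-7/d}$.

By the first condition of Definition 1, each derivative of $\tau\mapsto k_{e^{-\tau}}(x)$ is bounded uniformly in $x$ and $\tau\ge0$. Cover $[0,(7/d)\log M]$ by intervals of length $M^{-b}$. On each interval, replace $G_{e^{-\tau}}$ by a Taylor polynomial of degree $\lceil5/b\rceil$. The entrywise error is $O(M^{-5})$.

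It follows that every $G_\sigma$ lies within Frobenius distance $O(M^{-4})$ of one linear space of matrices, whose dimension is $O(M^b\log M)$. By convexity, so does every $G_\theta$. Since $\|G_\theta\|_F\le M$, the set $\{G_\theta:\theta\in\Theta\}$ contains an $M^{-2}$-net of cardinality at most $\exp(CM^b\log^2M)$. For large $M$, this is at most $e^{N_*}$. The net depends only on the points. A union bound gives (11) and (12) on the whole net, with probability at least $1-Ce^{-N_*}$.

Finally, a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Passing from any $\theta$ to its nearest neighbor in the net thus changes $\Psi_\theta$ by at most $3M^{-2}$ in that norm, and $D(\theta)$ by at most $3M^{-3/2}$. Since $|\epsilon|^2\lesssim M$ and $|\mathbf h|^2\lesssim M\|h\|_{(j)}^2$, these changes are absorbed in the constants of (11) and (12). ∎
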